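\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}{\hat\pi}
\newcommand{\done}{\hfill$\square$}

\title{A short proof of the PAC-Bayesian bounds for AUC scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequalities of Ridgway,
Alquier, Chopin and Liang (2014) for the Gibbs posterior built on the AUC (Area
Under Curve) risk. We bound the expected posterior density at each point by the
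Cauchy--Schwarz inequality, and the prior mass of the good scores by the ratio
of the volumes of two balls. The proof uses no Kullback--Leibler divergence,
variational formula, Bernstein inequality, union bound or Gaussian integral. It
yields the fast and the slow rate for the Gaussian prior at full strength, for
every prior variance and with constants free of the dimension. We also treat the
spike and slab prior. There the published condition on the spike variance is too
weak: we give a counterexample, and prove the bound under a corrected condition.
\end{abstract}

\section{Introduction}

In bipartite ranking one learns, from labelled data, a score that should place
positive instances above negative ones. The AUC risk of a score is the
probability that it puts a random pair in the wrong order. \citet{RACL} proposed
to draw a linear score from a Gibbs posterior based on the empirical version of
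this risk. Their main result (Theorem 2.3) concerns a Gaussian prior. Under a
margin assumption, with $n$ observations in dimension $d$, the posterior excess
risk is at most twice that of the best linear score, plus a term of order
$d\log(n)/n$. Two companion theorems deal with the case of no margin assumption
and with a spike and slab prior.

Their proof follows the usual PAC-Bayesian route \citep{Catoni,Alquier}. A
Bernstein inequality for U-statistics is made uniform over posteriors by the
Donsker--Varadhan formula. It is applied once from the true to the empirical
risk and once in the other direction, and the two events are intersected. A
Kullback--Leibler divergence is then estimated through Gaussian integrals, and
the prior variance is tuned. The same two-sided scheme is used for ranking by
\citet{ARC} and \citet{GR}, and for general losses by \citet{WY}. Related
information-theoretic bounds are due to \citet{Zhang} and \citet{GM}.

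We proceed differently. The posterior density at $\theta$ depends on the data
only through the differences of empirical risk between $\theta$ and the other
scores. By Cauchy--Schwarz, its expectation is controlled by the Laplace
transform of one such difference, which is elementary because a difference of
two losses takes only three values. Hence \emph{the expected posterior density
decays exponentially in the true risk}, and one application of Markov's
inequality concludes. The prior enters only through the mass of a sublevel set
of the risk. This set is a cone, so the Gaussian distribution may be replaced by
the uniform distribution on a ball.

Each tool is classical, and our contribution lies in the way they are combined.
Averaging a U-statistic over permutations is due to \citet{Hoeffding}, and was
brought to ranking by \citet{CLV}. The exact Laplace transform of a difference
of two binary losses underlies the relative bounds of \citet{Catoni}.
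Restricting the normalising constant to a set of good parameters and using
convexity is standard in posterior contraction theory \citep{GGV}. Volume ratios
for linear classifiers appear in \citet{HG}, and our comparison of two balls is
the shrinking argument that \citet{BK} applied to the simplex. Among direct
analyses of Gibbs posteriors, \citet{LJT} give assumption-free risk bounds and
apply them to ranking. \citet{SM} bound the numerator and the denominator
separately, with a polynomial bound on the failure probability. \citet{Maurer}
also works with the explicit density and Markov's inequality, and bounds the
generalisation gap by the prior mass of a sublevel set of the \emph{empirical}
risk. No result of these papers is assumed below.

\section{Theoretical bounds from the expected posterior density}

\subsection{Notations}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with $n\geq2$, be independent draws from a
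distribution $P$ on $\R^d\times\{-1,1\}$. The loss, risk and empirical risk of a
score $s:\R^d\to\R$ are
\begin{gather*}
\ell_s(Z_i,Z_j)=\ind\bigl[\{s(X_i)-s(X_j)\}(Y_i-Y_j)<0\bigr],\\
R(s)=\E\,\ell_s(Z_1,Z_2),\qquad
R_n(s)=\frac1{n(n-1)}\sum_{i\neq j}\ell_s(Z_i,Z_j).
\end{gather*}
We usually omit the arguments $(Z_1,Z_2)$. We identify
$\theta\in\Theta=\R^d\setminus\{0\}$ with the score
$\langle\theta,\cdot\rangle$, and put
\[
\sigma(x)=\E(Y\mid X=x),\qquad \Delta(\theta)=R(\theta)-R(\sigma).
\]
The excess risk $\Delta(\theta)$ depends only on the direction of $\theta$.
Infima over $\Theta$ are therefore infima over unit vectors, as in the proofs of
\citet{RACL}. (The null score ties every pair and has $R(0)=0$, so it has to be
left out.) For a prior distribution $\pi$ on $\Theta$ and $\gamma>0$, the Gibbs
posterior is
\[
\post(\dd\theta)=g(\theta)\,\pi(\dd\theta),\qquad
g(\theta)=\frac{e^{-\gamma R_n(\theta)}}
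{\int e^{-\gamma R_n(\theta')}\,\pi(\dd\theta')}.
\]
Throughout, $\eps\in(0,1)$ is arbitrary.

\subsection{Assumptions and general results}

The two assumptions are those of \citet{RACL}. The second is a form of the
margin condition of \citet{MT}.

\begin{dfn}
For $c>0$, {\bf Dens}$(c)$ means that all unit vectors $\theta,\theta'$ satisfy
\[
\P\bigl(\langle X_1-X_2,\theta\rangle\geq0,\
\langle X_1-X_2,\theta'\rangle\leq0\bigr)\leq c\|\theta-\theta'\|.
\]
\end{dfn}

\begin{dfn}
For $C\geq1$, {\bf MA}$(1,C)$ means that
$\mathrm{Var}(\ell_\theta-\ell_\sigma)\leq C\Delta(\theta)$ for all
$\theta\in\Theta$.
\end{dfn}

Their weaker assumption {\bf MA}$(\infty,C)$ will not be needed. Our first lemma
contains the whole probabilistic argument, and the second records how
{\bf Dens}$(c)$ is used. All proofs are in the appendix.

\begin{lemma}\label{lem:main}
Let $B\subset\Theta$ be a non-random measurable set with $\pi(B)>0$, on which
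$\Delta\leq r$. Put $L=\log\{1/(\eps\,\pi(B))\}$.
\begin{enumerate}
\item[(i)] If {\bf MA}$(1,C)$ holds and $0<\gamma\leq(n-1)/(8C)$, then with
probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq\frac53\,r+\frac{4L}{3\gamma}.
\]
\item[(ii)] For any $P$ and any $\gamma>0$, with probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq r+\frac{\gamma}{n-1}+\frac{L}{\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lip}
Under {\bf Dens}$(c)$, we have
$\Delta(\theta)\leq\Delta(\theta_0)+4c\|\theta-\theta_0\|$ for every
$\theta\in\Theta$ and every unit vector $\theta_0$.
\end{lemma}

Up to the constant, Lemma \ref{lem:lip} is also a step of the original proof.

\subsection{Independent Gaussian prior}

Call $\pi$ \emph{spherical} if it is invariant under orthogonal transformations.
The prior $\N(0,\vartheta I_d)$ is spherical for every $\vartheta>0$. Our
theorems carry the same numbers as their counterparts in \citet{RACL}.

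\begin{thm}\label{thm:fast}
Let {\bf MA}$(1,C)$ and {\bf Dens}$(c)$ hold, let $\pi$ be spherical, and let
$\gamma=(n-1)/(8C)$. With probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq\frac53\inf_{\theta_0\in\Theta}\Delta(\theta_0)
+\frac{9c+11C\left(d\log n+\log\frac1\eps\right)}{n-1}.
\]
\end{thm}

\begin{thm}\label{thm:slow}
Let {\bf Dens}$(c)$ hold, let $\pi$ be spherical, and let
$\gamma=C\sqrt{dn\log n}$ with $C\geq1$. With probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq\inf_{\theta_0\in\Theta}\Delta(\theta_0)
+(10c+2C+1)\,\frac{\sqrt{d\log n}+\log\frac1\eps}{\sqrt n}.
\]
\end{thm}

The original theorems take $\vartheta=\frac2d(1+\frac1{n^2d})$, and their
right-hand sides are
\[
2\inf\Delta+\alpha\,\frac{d\log n+\log\frac4\eps}{n-1}
\qquad\text{and}\qquad
\inf\Delta+\alpha\,\frac{\sqrt{d\log n}+\log\frac2\eps}{\sqrt n},
\]
for some $\alpha=\alpha(c,C,d)$. Since {\bf MA}$(1,C)$ forces $\Delta\geq0$, and
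$\log(4/\eps)\geq1$, they follow with $\alpha=9c+11C$ and $\alpha=10c+2C+1$
respectively. In particular $\alpha$ need not depend on $d$, and the value of
$\vartheta$ plays no role.

\subsection{Spike and slab prior for feature selection}

Now let the coordinates of $\theta$ be independent under $\pi$, each with
distribution $p\,\N(0,v_1)+(1-p)\,\N(0,v_0)$, where $p=1-e^{-1/d}$ and
$v_0,v_1>0$. Write $\|\theta\|_0$ for the size of the support of $\theta$. Only
the choice of $B$ changes.

\begin{thm}\label{thm:sparse}
Let {\bf MA}$(1,C)$ and {\bf Dens}$(c)$ hold, and let $\gamma=(n-1)/(8C)$. For
some $\alpha=\alpha(C,v_1,c)$, with probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq\inf_{\theta_0\in\Theta}\left\{\frac53\Delta(\theta_0)
+\alpha\,\frac{\|\theta_0\|_0\log(nd)+\log\frac4\eps}{n-1}\right\}
+10c\sqrt{dv_0}.
\]
If $v_0\leq1/(n^2d)$, the last term can be absorbed into $\alpha$.
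\end{thm}

\citet{RACL} state this bound with $2$ in place of $5/3$ and without the last
term, under the condition $v_0\leq1/(2nd\log d)$. Their proof, however, requires
$v_0\leq\delta^2/(2d\log d)$ and loses a term of order $c\delta$. This suggests
that $v_0\leq1/(2n^2d\log d)$ was intended, a case that Theorem \ref{thm:sparse}
covers for all $d\geq2$. Some correction is necessary, as the next result shows.

\begin{prop}\label{prop:counter}
Fix $v_1>0$, and take $d=n$, $v_0=1/(2nd\log d)$ and $\gamma=(n-1)/8$. There are
a constant $a>0$ and, for each $n$, a distribution $P$ satisfying
{\bf MA}$(1,1)$, {\bf Dens}$(2)$ and $\Delta(e_1)=0$, where $e_1=(1,0,\dots,0)$,
such that
\[
\P\left(\int\Delta\,\dd\post\geq a\,n^{-4/5}\right)\longrightarrow1
\qquad\text{as }n\to\infty.
\]
\end{prop}

In this example the statement as printed, with $\theta_0=e_1$ and $\eps=1/2$,
would give $\int\Delta\,\dd\post=O(\log(n)/n)$ with probability at least $1/2$.
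It is therefore false.

\section{Conclusion}

The fast, slow and sparse bounds all come from one pointwise estimate of the
expected posterior density, inequality \eqref{eq:density} below, together with a
lower bound on the prior mass of one set. The saving is possible because an
oracle inequality concerns only the Gibbs posterior, whose density is explicit.
Bounds that hold for all posteriors at once, such as the empirical bounds used
to select hyper-parameters, remain a natural use of the variational formula.

\appendix

\section{Bounds for the Gaussian prior}

This section is the complete proof of Theorems \ref{thm:fast} and
\ref{thm:slow}.

\subsection{Proof of Lemma \ref{lem:main}}

Put $f=(3\Delta-5r)/4$ in case (i) and $f=\Delta-r-\gamma/(n-1)$ in case (ii).
In both cases the claim reads $\int f\,\dd\post\leq L/\gamma$. Let
$m=\lfloor n/2\rfloor$, $t=\gamma/m$ and $\lambda=m\sinh t\geq\gamma$.

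\paragraph{Two scores.}
Fix $\theta\in\Theta$ and $\theta'\in B$, and let $h=\ell_{\theta'}-\ell_\theta$
and $U=R_n(\theta')-R_n(\theta)$. By symmetry, $U$ is the average over all
permutations $\omega$ of $\{1,\dots,n\}$ of
$\frac1m\sum_{i=1}^m h(Z_{\omega(2i-1)},Z_{\omega(2i)})$, and each of these sums
has independent terms. Convexity thus gives
$\E e^{\gamma U}\leq(\E e^{th})^m$. Since $h\in\{-1,0,1\}$,
\[
e^{th}=1+\sinh(t)\,\{h+h^2\tanh(t/2)\}.
\]
Using $1+x\leq e^x$ and $\tanh(t/2)\leq t/2\leq\gamma/(n-1)$, we get the first
inequality in
\begin{equation}\label{eq:pair}
\E e^{\gamma U}
\leq\exp\left\{\lambda\left(\E h+\frac{\gamma}{n-1}\,\E h^2\right)\right\}
\leq e^{-\lambda f(\theta)}.
\end{equation}
For the second, note that
$\E h=\Delta(\theta')-\Delta(\theta)\leq r-\Delta(\theta)$. In case (ii) it is
then enough that $h^2\leq1$. In case (i) we have $0\leq\Delta\leq1\leq C$, so
\[
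\E|\ell_\theta-\ell_\sigma|
=\mathrm{Var}(\ell_\theta-\ell_\sigma)+\Delta(\theta)^2\leq2C\Delta(\theta),
\]
and likewise for $\theta'$. By the triangle inequality,
$\E h^2=\E|h|\leq2C\{\Delta(\theta)+\Delta(\theta')\}$. Hence
$\frac{\gamma}{n-1}\E h^2\leq\{\Delta(\theta)+r\}/4$, as required.

\paragraph{The posterior density.}
We have $1/g(\theta)\geq\int_Be^{-\gamma U}\pi(\dd\theta')$, and by
Cauchy--Schwarz
$\int_Be^{-\gamma U}\pi(\dd\theta')\int_Be^{\gamma U}\pi(\dd\theta')
\geq\pi(B)^2$. Together with \eqref{eq:pair}, this gives, for every
$\theta\in\Theta$,
\begin{equation}\label{eq:density}
\E\,g(\theta)\leq\frac1{\pi(B)^2}\int_B\E e^{\gamma U}\,\pi(\dd\theta')
\leq\frac{e^{-\lambda f(\theta)}}{\pi(B)}.
\end{equation}
By Jensen's inequality and \eqref{eq:density},
\[
\E\exp\left(\lambda\int f\,\dd\post\right)
\leq\int e^{\lambda f(\theta)}\,\E g(\theta)\,\pi(\dd\theta)
\leq\frac1{\pi(B)}.
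\]
Markov's inequality now gives $\int f\,\dd\post\leq L/\lambda\leq L/\gamma$ with
probability at least $1-\eps$. \done

\subsection{Proof of Lemma \ref{lem:lip}}

Let $u=\theta/\|\theta\|$. If $\ell_u=1$ and $\ell_{\theta_0}=0$, then
$\langle X_1-X_2,u\rangle\langle X_1-X_2,\theta_0\rangle\leq0$. By
{\bf Dens}$(c)$, applied to $(u,\theta_0)$ and to $(\theta_0,u)$, this has
probability at most $2c\|u-\theta_0\|$. As $u$ is the unit vector nearest to
$\theta$, we have $\|u-\theta_0\|\leq2\|\theta-\theta_0\|$. \done

\subsection{Proof of Theorems \ref{thm:fast} and \ref{thm:slow} (Independent
Gaussian prior)}

Let $\delta=1/(n-1)$, $r=\inf\Delta+5c\delta$ and
$B=\{\theta\in\Theta:\Delta(\theta)\leq r\}$. Choose a unit vector $\theta_0$
with $\Delta(\theta_0)\leq\inf\Delta+c\delta$. By Lemma \ref{lem:lip}, $B$
contains the open ball of centre $\theta_0$ and radius $\delta$.

Membership of $B$ depends only on $\theta/\|\theta\|$, which is uniform on the
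sphere under every spherical distribution. We may therefore compute $\pi(B)$
with the uniform distribution on the ball of centre $0$ and radius $1+\delta$.
That ball contains the previous one, so
\[
\pi(B)\geq\left(\frac{\delta}{1+\delta}\right)^d=n^{-d},
\qquad L\leq d\log n+\log\frac1\eps.
\]
Lemma \ref{lem:main}(i) is now Theorem \ref{thm:fast}, since $25/3\leq9$ and
$32/3\leq11$. Lemma \ref{lem:main}(ii) gives
\[
\int\Delta\,\dd\post\leq\inf\Delta+\frac{5c+\gamma}{n-1}
+\frac{d\log n+\log\frac1\eps}{\gamma}.
\]
Theorem \ref{thm:slow} follows on substituting $\gamma=C\sqrt{dn\log n}$ and
using $n-1\geq n/2$, $dn\log n\geq1$ and $\gamma\geq\sqrt n/2$. \done

\section{Sparse priors and complements}

\subsection{Proof of Theorem \ref{thm:sparse} (Spike and slab prior)}
\label{app:sparse}

Fix a unit vector $\theta_0$, with support $I$ of size $k\geq1$, and let
\[
B=\Bigl\{\theta\in\Theta:\ |\theta_i-\theta_{0,i}|\leq1/n\text{ for }i\in I,
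\quad\textstyle\sum_{i\notin I}\theta_i^2\leq2dv_0\Bigr\}.
\]
By Lemma \ref{lem:lip} we may take
$r=\Delta(\theta_0)+4c(\sqrt k/n+\sqrt{2dv_0})$.

Let $b$ be the value at $2$ of the $\N(0,v_1)$ density. For $i\in I$, the
constraint on $\theta_i$ describes an interval of length $2/n$ inside $[-2,2]$.
Since $p\geq1/(2d)$, its probability is at least $b/(nd)$. The other coordinates
all come from the spike with probability at least $(1-p)^d=1/e$. Given this,
their constraint holds with probability at least $1/2$, by Markov's inequality.
Hence
\[
\pi(B)\geq\frac1{2e}\left(\frac b{nd}\right)^k,
\]
and Lemma \ref{lem:main}(i) gives, with probability at least $1-\eps$,
\[
\int\Delta\,\dd\post\leq\frac53\Delta(\theta_0)
+\frac{7c\sqrt k+11C\{k\log(nd/b)+\log(2e/\eps)\}}{n-1}+10c\sqrt{dv_0}.
\]
As $nd\geq2$ and $b$ depends only on $v_1$, this is the announced bound at
$\theta_0$. These bounds are not random, and the distribution function of
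$\int\Delta\,\dd\post$ is right-continuous, so we may pass to the infimum over
$\theta_0$. \done

\subsection{Proof of Proposition \ref{prop:counter}}

Let $\tau=n^{-4/5}$ and $G\sim\N(0,I_d)$. Independently, let $S=\tau$ with
probability $\sqrt\tau$ and $S=1$ otherwise. Let $P$ be the distribution of
\[
X=(SG_1,G_2,\dots,G_d),\qquad Y=\mathrm{sign}(G_1).
\]
Let $(X',Y',G',S')$ be an independent copy, and split vectors as
$\theta=(\theta_1,\theta_\perp)\in\R\times\R^{d-1}$.

\paragraph{The assumptions hold.}
Here $\sigma(X)=Y$, so $\ell_\sigma=\ell_{e_1}=0$ almost surely. Thus
$\Delta=R$, $\Delta(e_1)=0$ and $\mathrm{Var}(\ell_\theta)\leq R(\theta)$, which
is {\bf MA}$(1,1)$.

Given $(S,S')$, the vector $X-X'$ is distributed as $DG$, where $D$ is diagonal
with entries in $[\max(S,S'),\sqrt2]$. For unit vectors $\theta,\theta'$, the
conditional probability of the event in {\bf Dens} is therefore the angle
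between $D\theta$ and $D\theta'$ divided by $2\pi$. An angle is at most $\pi/2$
times its chord, so this probability is at most
\[
\frac14\left\|\frac{D\theta}{\|D\theta\|}-\frac{D\theta'}{\|D\theta'\|}\right\|
\leq\frac{\|D(\theta-\theta')\|}{2\|D\theta\|}
\leq\frac{\|\theta-\theta'\|}{\max(S,S')}.
\]
Since $\E\{1/\max(S,S')\}=1+(1-\tau)\leq2$, {\bf Dens}$(2)$ holds.

\paragraph{Good scores lie in a thin cone.}
Let $A=\{\theta:\|\theta_\perp\|\leq\tau|\theta_1|\}$. For $\theta\notin A$,
consider the event
\[
S=S'=\tau,\qquad -1<G_1'<0<G_1<1,\qquad
\langle\theta_\perp,G_\perp-G'_\perp\rangle<-2\|\theta_\perp\|.
\]
On it, $Y>Y'$ and
$\langle\theta,X-X'\rangle<2\tau|\theta_1|-2\|\theta_\perp\|<0$. Its probability
is $2a\tau$, where $2a=\P(0<G_1<1)^2\,\P(G_1<-\sqrt2)$. Hence
$\Delta\geq2a\tau$ outside $A$. By Markov's inequality, it now suffices to show
that $\E\,\post(A)\to0$.

\paragraph{The posterior misses this cone.}
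Take $n$ large enough that $v_0\leq v_1$, and let
$w=(d-1)v_0/4\geq1/(16n\log n)$. On $A$, either $\|\theta_\perp\|^2\leq w$ or
$\theta_1^2\geq w/\tau^2$. Given the spike or slab labels, the coordinates are
independent centred Gaussians with variances in $[v_0,v_1]$. Moreover
$\P(\chi^2_j\leq j/4)\leq e^{j/8}\,\E e^{-\chi_j^2/2}=e^{j/8}2^{-j/2}
\leq e^{-j/5}$. Therefore
\[
\pi(A)\leq e^{-(d-1)/5}+2\exp\left(-\frac{w}{2v_1\tau^2}\right)
\leq e^{-(n-1)/5}+2\exp\left(-\frac{n^{3/5}}{32v_1\log n}\right).
\]
Apply \eqref{eq:density} in case (i), with the set $B$ of Section
\ref{app:sparse} for $\theta_0=e_1$. Then $r=O(n^{-1/2})$, $1/\pi(B)=O(n^2)$,
$f\geq-5r/4$ and $\lambda\leq m\sinh(1/4)\leq n$. Consequently
\[
\E\,\post(A)\leq\pi(A)\,\frac{e^{5\lambda r/4}}{\pi(B)}
\leq\pi(A)\,e^{O(\sqrt n)}\longrightarrow0. \tag*{$\square$}
\]

\subsection{General comparison measures}

Although we did not need them, Lemmas 2.1 and 2.2 of \citet{RACL} follow from
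the same argument. Let $\rho$ be a non-random probability distribution with
finite Kullback--Leibler divergence $\KL(\rho,\pi)$, and let
$r=\int\Delta\,\dd\rho$. In place of Cauchy--Schwarz, Jensen's inequality under
$\rho$ gives
\[
g(\theta)\leq\exp\left\{\KL(\rho,\pi)+\gamma\int U\,\rho(\dd\theta')\right\}.
\]
The U-statistic $\int U\,\dd\rho$ has kernel $\bar h=\int h\,\dd\rho$, and
$e^{t\bar h}\leq\int e^{th}\,\dd\rho$. It therefore satisfies \eqref{eq:pair},
with $\E h$ and $\E h^2$ averaged over $\rho$, because our bounds on these two
quantities are affine in $\Delta(\theta')$. The rest of the proof is unchanged,
and Lemma \ref{lem:main} holds with $L=\KL(\rho,\pi)+\log(1/\eps)$. Passing to
the infimum over $\rho$, as in Section \ref{app:sparse}, gives both of their
lemmas with smaller constants.

\end{document}
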